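\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\Sch}{\mathcal S}
\newcommand{\mut}{\mu^\dagger}
\newcommand{\mi}{\mu_{\mathrm{in}}}
\newcommand{\mo}{\mu_{\mathrm{out}}}

\title{\textbf{Frequency Continuation for the Damped Wave Equation:\\ Global Convergence for Visible Smooth Media and Interfaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
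Frequency continuation is the standard defence against spurious minima in full-waveform inversion. We prove that a single-branch version, with one constrained Levenberg--Marquardt step per octave, converges from every admissible starting model. The waves are acoustic with known positive damping. Sources and receivers fill an open set, which need not surround the target. The first cut-off frequency and the noise level $\delta$ must be sufficiently small, with non-explicit thresholds that depend on the medium. Two classes of media are covered, both with arbitrary contrast. The first consists of smooth media in two or three dimensions in which every ray through the target meets the array. Under an a priori bound in $H^m$ with $m$ large, the $L^2$ error is $O(\delta^\theta)$, where $\theta\to1$ as $m\to\infty$. The second consists of planar two-phase media whose smooth interface is everywhere directly visible from the array. With a suitably frequency-weighted misfit, the misclassified area is $O(\delta^{1/2})$. The main ingredient for smooth media is a stability estimate that allows caustics, self-intersecting rays and periodic rays.
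\end{abstract}

\section{Introduction}

Full-waveform inversion (FWI) estimates a wave speed by fitting simulated waves to recorded ones in the least-squares sense. The misfit is far from convex. When a trial model mispredicts an arrival by more than half a period, descent tends to align the wrong oscillations and stalls. The usual remedy is frequency continuation: fit the lowest frequencies first, and use the result to start the fit on a wider band. This is the multiscale method of Bunks et al.\ \cite{bunks} and the recursive linearization of Chen \cite{chen}. It performs very well in computations \cite{bgg}.

Yan, Pei, Zheng and Wei \cite{yan} use continuation to search for the modes of a Bayesian level-set posterior for the damped wave equation. They prove that the posterior is well posed, and they follow several branches through the frequency levels. Their evidence that the search reaches the right medium is numerical. We address the question underlying their method: can continuation be guaranteed to find the true medium without a good initial guess?

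The convergence results known to us are conditional or local. Bao and Triki \cite{bt} and Sini and Th\`anh \cite{st} impose hypotheses on the initial guess and on the singular values of the linearized map. The multilevel scheme of de Hoop, Qiu and Scherzer \cite{dqs} assumes relations between stability constants and approximation errors. In one dimension, the recent paper \cite{oned} proves convergence from a frequency-independent neighbourhood of the truth. Boundary control \cite{belishev} and convexification \cite{kl} need no initial guess, but they replace the least-squares iteration by a different procedure.

The difficulty is that the linearization is accurate only on a neighbourhood that shrinks as the frequency grows. The error left by one band must therefore decay like a high power of its cut-off, which calls for stability of H\"older type. Such stability is known under simplicity, fold-regularity or convex foliation hypotheses \cite{su05,bz,suv}. The microlocal inversion of reflection data \cite{beylkin,ksv,stolk} restricts the ways in which an incident and a reflected ray can meet again. Repeated meetings also enter the recent stability analysis of three-dimensional multifrequency far-field data in \cite{threed}. Our observation is that they need not be excluded. \emph{If the two legs of a shortest backscattering path are continued and meet again, they meet at an angle, and so probe the medium at a strictly smaller wavenumber.} The linearized problem is therefore triangular in wavenumber, and a polynomial weight absorbs all the extra meetings.

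The paper makes the following contributions.
\begin{itemize}
\item For a smooth medium in dimension two or three, we bound a negative Sobolev norm of a perturbation by its linearized data (Theorem~\ref{thm:smooth}). The only geometric hypothesis is that every ray through the target meets the array. Theorem~\ref{thm:sharp} is a counterpart for directly visible smooth interfaces in planar two-phase media.
\item For both classes we prove that continuation converges from every admissible starting model, provided it starts at a low enough frequency and the noise is small enough (Theorem~\ref{thm:main}). It attains a H\"older rate after $O(\log(1/\delta))$ convex quadratic minimizations. Smooth media require an a priori Sobolev bound, and interfaces require a decaying frequency weight.
\item With that weight, every stationary point with sufficiently small misfit is close to the true medium, at the same rate (Corollary~\ref{cor}).
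\end{itemize}

Several ingredients are classical. The first step of the iteration rests on Calder\'on's completeness of products of harmonic functions \cite{calderon}. The use of interpolation to compensate for a loss of derivatives follows Stefanov and Uhlmann \cite{su09}, and the induction over octaves is of Nash--Moser type. The monotonicity of Levenberg--Marquardt steps is in the spirit of Hanke \cite{hanke}. The sign argument for two-phase media is familiar from bang-bang control \cite{dh}.

Our setting differs from that of \cite{yan}. We work in the whole space, with positive damping, a continuum of sources and receivers, and deterministic noise. We update the squared slowness within a convex set, and not the coefficients of a level-set function. The theorems are asymptotic and say nothing about a prescribed noise level.

Section~\ref{sec:forward} contains the estimates for the forward problem. Section~\ref{sec:stability} proves the two stability theorems. Section~\ref{sec:algorithm} gives the algorithm and its convergence, and Section~\ref{sec:conclusions} concludes.

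\section{Well-posedness and frequency-explicit estimates for the wave equation}\label{sec:forward}

We consider
\begin{equation}\label{eq:wave}
\mu u_{tt}+\sigma u_t-\Delta u=f\quad\text{in }\R^d\times\R,\qquad u=0\quad\text{for }t\ll0.
\end{equation}
We write $\|\cdot\|_s$ for the norm of $H^s(\R^d)$ and $\langle\cdot,\cdot\rangle$ for the bilinear pairing of distributions and functions.

\begin{assumption}\label{ass:basic}
The dimension is $d\in\{2,3\}$. The target region $K$ is compact and convex with nonempty interior. The array $\Sigma$ is a nonempty bounded open set with $\overline\Sigma\cap K=\emptyset$. The known functions $\mu_b$ and $\sigma$ are smooth, strictly positive and constant outside a ball, and $0<\mu_{\min}\le\mu_b\le\mu_{\max}$.
\end{assumption}

This assumption holds throughout. The true squared slowness $\mut$ belongs to
\[
\M_0=\{\mu\in L^\infty(\R^d):\ \mu_{\min}\le\mu\le\mu_{\max},\ \ \mu=\mu_b\text{ outside }K\}.
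\]
For $\mu\in\M_0$ and $\omega>0$, let $P_\mu=-\Delta-\omega^2\mu-i\omega\sigma$. Taking imaginary and then real parts gives
\begin{equation}\label{eq:coercive}
\|\nabla u\|_0^2+\omega\|u\|_0^2\le C(1+\omega)\,|\langle P_\mu u,\bar u\rangle|,\qquad u\in H^1(\R^d).
\end{equation}
By the Lax--Milgram lemma, $P_\mu:H^1\to H^{-1}$ has an inverse $R_\mu(\omega)$. Its kernel $G_\mu(x,y;\omega)$ is symmetric. The observation map is
\[
\G(\mu)=\bigl(G_\mu(x,y;\omega)\bigr)_{x,y\in\Sigma,\ \omega>0}.
\]
Fix an integer $N\ge0$. Data in the band $(0,k)$ are measured in the norm
\[
\|Y\|_{[k]}^2=\int_0^k(1+\omega)^{-2N}\|Y(\omega)\|_{L^2(\Sigma\times\Sigma)}^2\,d\omega .
\]
The weight represents the spectrum of the source wavelet, or a filter applied to the data. The choice $N=0$ is an impulsive source. We put
\[
N_*=\max\{N,16\},\qquad a=N_*-N,\qquad \Lambda=\omega+\log(e+1/\omega).
\]
For a finite measure $h$ on $K$, define
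\[
(\A_{\mu,\tilde\mu}h)(\omega,x,y)=\omega^2\langle h,G_\mu(\cdot,x;\omega)G_{\tilde\mu}(\cdot,y;\omega)\rangle .
\]
The resolvent identity gives
\begin{equation}\label{eq:identity}
\G(\tilde\mu)-\G(\mu)=\A_{\mu,\tilde\mu}(\tilde\mu-\mu),\qquad \G'(\mu)=\A_{\mu,\mu}.
\end{equation}

\begin{lemma}\label{lem:forward}
There is a neighbourhood $K'$ of $K$ such that
\begin{equation}\label{eq:green}
\|G_\mu(\cdot,y;\omega)\|_{C^1(K')}\le C\Lambda^5,\qquad\mu\in\M_0,\ y\in\Sigma,\ \omega>0.
\end{equation}
Let $\varkappa(k)=k^4$ for $k\le1$ and $\varkappa(k)=k^a$ for $k\ge1$. For $\mu,\tilde\mu\in\M_0$ and $h\in L^2(K)$,
\begin{align}
\|\G(\tilde\mu)-\G(\mu)-\G'(\mu)(\tilde\mu-\mu)\|_{[k]}&\le C\varkappa(k)\|\tilde\mu-\mu\|_{-1}^2,\label{eq:remainder}\\
\|(\G'(\tilde\mu)-\G'(\mu))h\|_{[k]}&\le C\varkappa(k)\|\tilde\mu-\mu\|_{-1}\|h\|_{-1}.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Let $B$ be a large ball. We claim that
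\begin{equation}\label{eq:local}
\|u\|_{H^1(B)}^2\le C\Lambda\,|\langle P_\mu u,\bar u\rangle| .
\end{equation}
For $\omega\ge1$ this follows directly from \eqref{eq:coercive}. For $\omega\le1$, split $\hat u$ at $|\xi|=1$. The outer part is controlled by $\|\nabla u\|_0$. The inner part is bounded in $L^\infty$ by Cauchy--Schwarz, since $\int_{|\xi|\le1}(|\xi|^2+\omega)^{-1}d\xi\le C\Lambda$. This proves \eqref{eq:local}. Hence $\|R_\mu f\|_{H^1(B)}\le C\Lambda\|f\|_{-1}$ for $f$ supported in a fixed compact subset of $B$.

Let $\Phi$ be the fundamental solution of $-\Delta$. Choose $\chi\in C_c^\infty(B)$ equal to one near $\overline\Sigma$ and to zero near $K$. Then $G_\mu(\cdot,y)=\chi\Phi(\cdot-y)+R_\mu f_y$, where $f_y$ is supported in $\operatorname{supp}\chi$ and $\|f_y\|_0\le C\Lambda^2$. Near $K$, the function $G_\mu(\cdot,y)$ is therefore $O(\Lambda^3)$ in $H^1\subset L^6$, and its Laplacian is $O(\Lambda^5)$ in $L^6$. Interior regularity and $W^{2,6}\subset C^1$ give \eqref{eq:green}.

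Multiplication by a $C^1$ function is bounded on $H^{\pm1}$. Thus
\[
G_{\tilde\mu}(\cdot,y)-G_\mu(\cdot,y)=\omega^2R_{\tilde\mu}\bigl((\tilde\mu-\mu)G_\mu(\cdot,y)\bigr)
\]
has $H^1(K')$ norm at most $C\omega^2\Lambda^6\|\tilde\mu-\mu\|_{-1}$. Changing one index of $\A$ from $\mu$ to $\tilde\mu$ therefore changes $\A h$ pointwise by at most $C\omega^4\Lambda^{11}\|\tilde\mu-\mu\|_{-1}\|h\|_{-1}$. Integrating in $\omega$ and using \eqref{eq:identity} gives both inequalities.
\end{proof}

We measure errors by the weighted size of their linearized data,
\[
E(h)^2=\int_0^\infty(1+\omega)^{-2N_*}\|(\G'(\mut)h)(\omega)\|_{L^2(\Sigma\times\Sigma)}^2\,d\omega .
\]
By \eqref{eq:green}, for $k\ge1$,
\begin{equation}\label{eq:E}
E(h)\le C\|h\|_{C^1(K)^*},\qquad E(h)\le\|\G'(\mut)h\|_{[k]}+Ck^{-1}\|h\|_{-1}.
\end{equation}

To describe the low-frequency limit, let $\mathcal H=\{\partial_1^2\Phi*\varphi:\varphi\in C_c^\infty(\Sigma)\}$. Each $v\in\mathcal H$ belongs to every $H^s(\R^d)$, and $\Delta v\in C_c^\infty(\Sigma)$. Put $v_{\mu,\omega}=R_\mu(\omega)(-\Delta v)$. For $v,v'\in\mathcal H$ we then have
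\begin{equation}\label{eq:pair}
\omega^2\langle h,v_{\mu,\omega}v'_{\tilde\mu,\omega}\rangle=\langle(\A_{\mu,\tilde\mu}h)(\omega),\Delta v\otimes\Delta v'\rangle .
\end{equation}

\begin{lemma}\label{lem:low}
\textup{(i)} For $v\in\mathcal H$, $v_{\mu,\omega}\to v$ in $C^1_{\mathrm{loc}}$ as $\omega\to0$, uniformly in $\mu\in\M_0$.

\textup{(ii)} A distribution supported in $K$ that annihilates all products $vv'$ with $v,v'\in\mathcal H$ is zero.
\end{lemma}

\begin{proof}
(i) The difference $z=v_{\mu,\omega}-v$ solves $P_\mu z=(\omega^2\mu+i\omega\sigma)v$. For $\omega\le1$, \eqref{eq:coercive} gives $\|z\|_0\le C$. Then \eqref{eq:local} gives $\|z\|_{H^1(B)}^2\le C\omega\Lambda\to0$. The $W^{2,6}$ estimate completes the proof.

(ii) Let $h$ be such a distribution. Suppose that $\psi$ is smooth and $\langle h,\psi v\rangle=0$ for all $v\in\mathcal H$. Then $U=\Phi*\partial_1^2(\psi h)$ vanishes on $\Sigma$. It is harmonic on the connected set $\R^d\setminus K$, so it has compact support. If $\zeta\in\mathbb C^d$ and $\zeta\cdot\zeta=0$, it follows that
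\[
\zeta_1^2\langle h,\psi e^{\zeta\cdot x}\rangle=\langle-\Delta U,e^{\zeta\cdot x}\rangle=0.
\]
Take $\zeta^\pm=i\xi\pm\xi'$, where $\xi,\xi'$ are real, orthogonal and of equal length, and $\xi_1\ne0$. Apply the identity first with $\psi\in\mathcal H$ and $\zeta=\zeta^+$, and then with $\psi=e^{\zeta^+\cdot x}$ and $\zeta=\zeta^-$. We obtain $\langle h,e^{2i\xi\cdot x}\rangle=0$ for a dense set of $\xi$, so $h=0$.
\end{proof}

At high frequency we will test the data with pulses.

\begin{lemma}\label{lem:time}
Let $u$ solve \eqref{eq:wave} with $\mu=\mut$ and with a smooth complex source $f$ compactly supported in $\Sigma\times[-T,0]$. For a real finite measure $h$ on $K$, put
\[
I(h)=\int_{-T}^T\langle h,u_t(\cdot,t)\,u_t(\cdot,-t)\rangle\,dt .
\]
Then $|I(h)|\le C_T\|f\|_{H^{N_*}(\R;L^2)}^2E(h)$.
\end{lemma}

\begin{proof}
Since $\inf\sigma>0$, the energy identity gives $u_t\in L^2(\R^{d+1})$. Taking boundary values of the Laplace transform, its Fourier transform in time is $-i\omega R_{\mut}(\omega)\hat f(\omega)$. Here the kernel at $-\omega$ is the conjugate of the kernel at $\omega$. By \eqref{eq:green}, this transform is bounded and rapidly decreasing with values in $C(K)$. The integrand of $I(h)$ vanishes for $|t|>T$, so the convolution theorem gives
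\[
I(h)=-\frac1{2\pi}\int_\R\langle(\G'(\mut)h)(\omega),\hat f(\omega)\otimes\hat f(\omega)\rangle\,d\omega .
\]
Apply Cauchy--Schwarz and the bound $\sup_\omega\|\hat f(\omega)\|_0\le C_T\|f\|_{L^2}$.
\end{proof}

\section{Visibility and linearized stability}\label{sec:stability}

\subsection{Two classes of media}

For smooth $\mut$, write $|\xi|_x=|\xi|/\sqrt{\mut(x)}$. A \emph{ray} is a trajectory $(\gamma(t),\xi(t))$, $t\in\R$, of the Hamiltonian $|\xi|_x$ on the level $|\xi|_x=1$. In particular $\dot\gamma=\xi/\mut$.

\begin{assumption}[Smooth medium]\label{ass:smooth}
The coefficient $\mut$ is $C^\infty$, and every ray that meets $K$ also meets $\Sigma$.
\end{assumption}

The ray need only meet $\Sigma$ in one time direction, so the array need not surround $K$. If $\Sigma$ contains a sphere enclosing $K$, every smooth nontrapping medium qualifies. An example of arbitrary contrast is a regularized level-set medium $\mo+(\mi-\mo)H_\varepsilon(\phi)$, with $\mi<\mo$, a smooth nondecreasing $H_\varepsilon$, and a smooth $\phi$ satisfying $x\cdot\nabla\phi\le0$. Along its rays, $\frac{d}{dt}(\gamma\cdot\xi)=1+\gamma\cdot\nabla\mut/(2\mut)\ge1$.

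\begin{assumption}[Sharp interface]\label{ass:sharp}
We have $d=2$, $\mu_b=\mo$ and $\mut=\mo+(\mi-\mo)\mathbf 1_D$, where $\mi\ne\mo$ and $\{\mi,\mo\}=\{\mu_{\min},\mu_{\max}\}$. The nonempty open set $D$ has closure in the interior of $K$ and has $C^\infty$ boundary $\Gamma$. Every $x\in\Gamma$ is joined to $\Sigma$ by a segment that meets $\overline D$ only at $x$ and is transversal to $\Gamma$ there.
\end{assumption}

The set $D$ may be nonconvex and disconnected. We write $g\delta_\Gamma$ for the single layer with density $g$.

\begin{lemma}\label{lem:closed}
Under Assumption~\ref{ass:smooth}, let $h_j\in L^\infty(K)$ converge to $h$ in some $H^{-s}(\R^d)$. If $E(h_j)\to0$, then $h=0$. Under Assumption~\ref{ass:sharp}, the same holds for $h_j=g_j\delta_\Gamma$ with $g_j\in L^\infty(\Gamma)$ convergent in some $H^{-s}(\Gamma)$.
\end{lemma}

\begin{proof}
Write $v_\omega=v_{\mut,\omega}$, so that $-\Delta(v_\omega-v)=(\omega^2\mut+i\omega\sigma)v_\omega$. Start from Lemma~\ref{lem:low}(i) and iterate interior regularity, or regularity on both sides of a smooth interface \cite[Theorem 4.20]{mclean}. This shows that
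\begin{equation}\label{eq:smoothlimit}
v_\omega\to v\quad\text{in }C^\infty_{\mathrm{loc}},\quad\text{respectively in }C^\infty(\Gamma),\qquad\text{as }\omega\to0 .
\end{equation}
Along a subsequence, $(\G'(\mut)h_j)(\omega)\to0$ for almost every $\omega$. By \eqref{eq:pair}, $\langle h,v_\omega v'_\omega\rangle=0$ for these $\omega$. Let $\omega\to0$ and apply Lemma~\ref{lem:low}(ii).
\end{proof}

\subsection{Smooth media}

Let $g_s$ be the centred Gaussian probability density with covariance $sI$. For real $h\in L^\infty(K)$ and an integer $q\ge1$, define
\[
\T h(y,\eta)=\int h(x)e^{i\eta\cdot x}g_{1/(1+|\eta|)}(x-y)\,dx,\qquad
[h]_q=\sup_{y,\eta}\frac{|\T h(y,\eta)|}{(1+|\eta|_y)^q}<\infty .
\]
For $s>1/(1+|\eta|)$, the semigroup property of Gaussians gives
\begin{equation}\label{eq:semigroup}
\int h(x)e^{i\eta\cdot x}g_s(x-y)\,dx=\int g_{s-1/(1+|\eta|)}(y'-y)\,\T h(y',\eta)\,dy' .
\end{equation}
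With $s=2$ and $y=0$ this yields $|\widehat{hg_2}(\eta)|\le C_q(1+|\eta|)^q[h]_q$. Since $h$ is supported in $K$, we conclude that
\begin{equation}\label{eq:embed}
\|h\|_{-q-d}\le C_q[h]_q .
\end{equation}
The next lemma changes the window at a cost that does not depend on $q$. We denote the Schwartz space by $\Sch$.

\begin{lemma}\label{lem:packet}
Let $Z\subset\R^d\times(\R^d\setminus\{0\})$ be compact. There is a continuous seminorm $|\cdot|_Z$ on $\Sch$, independent of $q$, such that, as $\lambda\to\infty$,
\[
\lambda^{d/2-q}\Bigl|\int h(x)e^{i\lambda\zeta\cdot x}A\bigl(\sqrt\lambda(x-y)\bigr)dx\Bigr|\le|A|_Z\,|\zeta|_y^q+o(1).
\]
For fixed $q$, this is uniform over $[h]_q\le1$, $(y,\zeta)\in Z$, and $A$ in a bounded subset of $\Sch$.
\end{lemma}

\begin{proof}
Let $s=2/\min_Z|\zeta|$. The inversion formula for the short-time Fourier transform \cite[Section 11.2]{grochenig} gives
\[
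A(X)=\iint c_A(X_0,\Xi)\,e^{i\Xi\cdot X}g_s(X-X_0)\,dX_0\,d\Xi,
\]
where $A\mapsto c_A$ is linear and continuous from $\Sch(\R^d)$ to $\Sch(\R^{2d})$. Put $|A|_Z=\|c_A\|_{L^1}$. The quantity to be estimated is at most
\[
\lambda^{-q}\iint|c_A|\,\Bigl|\int h(x)e^{i\eta\cdot x}g_{s/\lambda}\bigl(x-y-X_0/\sqrt\lambda\bigr)dx\Bigr|\,dX_0\,d\Xi,\qquad\eta=\lambda\zeta+\sqrt\lambda\,\Xi .
\]
By \eqref{eq:embed}, the inner integral is polynomially bounded in $\lambda$ and $\Xi$. The region $|X_0|+|\Xi|>\lambda^{1/4}$ therefore contributes $O(\lambda^{-\infty})$.

In the remaining region, $s/\lambda>1/(1+|\eta|)$ for large $\lambda$. By \eqref{eq:semigroup}, the inner integral is bounded by a Gaussian average of $(1+|\eta|_{y'})^q$, with centre $y+o(1)$ and variance $o(1)$. Since $\eta/\lambda=\zeta+o(1)$, that average is $\lambda^q(|\zeta|_y^q+o(1))$.
\end{proof}

\begin{theorem}\label{thm:smooth}
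Under Assumption~\ref{ass:smooth}, there are $p$ and $C$ such that $\|h\|_{-p}\le CE(h)$ for all real $h\in L^\infty(K)$.
\end{theorem}

\begin{proof}
\noindent\textbf{(i) Geometry of repeated meetings.}
Fix a unit covector $z_0$ over $K$ and consider the ray through it at time zero. The set of times at which $\gamma(t)\in\Sigma$ is open and nonempty. If the ray has minimal period $L$, this set meets $(-L/2,L/2)$. After possibly changing the sign of the covector, we can thus choose $T>0$ such that $\gamma(-T)\in\Sigma$ and the ray has no period in $(0,2T]$. For $|t|\le T$ put
\[
w(t)=\gamma(t)-\gamma(-t),\qquad\zeta(t)=\xi(t)+\xi(-t).
\]

Suppose that $w(t)=0$ and $t\ne0$. Then $\xi(t)$ and $\xi(-t)$ are unit covectors at the same point. They are not equal, since $2|t|$ is not a period. They are not opposite either. Otherwise the rays $r\mapsto(\gamma(t+r),\xi(t+r))$ and $r\mapsto(\gamma(-t-r),-\xi(-t-r))$ would coincide, and $r=-t$ would give $\xi(0)=-\xi(0)$. Hence
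\[
0<|\zeta(t)|_{\gamma(t)}<2,\qquad w'(t)=\zeta(t)/\mut(\gamma(t))\ne0 .
\]
At $t=0$ we have $\zeta(0)=2\xi(0)$ and $w'(0)\neq0$.

By compactness there are $\tau,\kappa>0$, $\vartheta\in(0,1)$ and a relatively compact neighbourhood $V$ of $z_0$ such that every ray starting in $\overline V$ satisfies $\gamma(-T)\in\Sigma$ and
\begin{equation}\label{eq:geometry}
\begin{aligned}
&|w(t)|\ge\kappa|t|&&\text{if }|t|\le\tau,\\
&|\zeta(t)|\ge\kappa\ \text{ and }\ |w'(t)|\ge\kappa&&\text{if }|w(t)|\le\kappa,\\
&|\zeta(t)|_{\gamma(t)}\le2\vartheta&&\text{if }|w(t)|\le\kappa\text{ and }|t|\ge\tau .
\end{aligned}
\end{equation}
Since $w''$ is bounded, the set $\{t:|w(t)|\le s\}$ has measure at most $Cs$. Therefore
\begin{equation}\label{eq:transversal}
\sqrt\lambda\int_{-T}^T\frac{dt}{1+\lambda|w(t)|^2}\le C .
\end{equation}

\medskip\noindent\textbf{(ii) A pulse along the ray.}
Let $z=(y,\xi)\in V$. The Gaussian beam construction \cite{ralston}, \cite[Section 2.4]{kkl}, carried to infinite order, gives a function $U=Ae^{i\lambda\psi}$ that solves the homogeneous wave equation for $|t|\le T$ up to $O(\lambda^{-\infty})$ in $C^\infty$. The amplitude $A\sim\sum\lambda^{-j}A_j$ is supported in a thin tube around the ray. On that tube, with $x'=x-\gamma(t)$,
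\[
\psi=\xi(t)\cdot x'+\tfrac12M(t)x'\cdot x'+O(|x'|^3),\qquad\operatorname{Im}\psi\ge c|x'|^2 .
\]
We prescribe $M(0)=i|\xi|I$ and $A_0(y,0)=1$. All bounds are uniform in $z\in V$.

Let $\chi(t)$ vanish for $t\le-T$ and equal one from shortly after $-T$. Put $f=[\mut\partial_t^2+\sigma\partial_t,\chi]U$. This source is supported in $\Sigma\times[-T,0]$, and $\partial_t^jf=O(\lambda^{j+1})$. By energy estimates and finite propagation speed, the solution $u$ of \eqref{eq:wave} differs from $\chi U$, for $t\le T$, by a function that is $O(\lambda^{-\infty})$ in $C^\infty$ and supported in a fixed ball. Consequently
\begin{equation}\label{eq:beam}
u_t(x,t)=\lambda e^{i\lambda\xi(t)\cdot(x-\gamma(t))}B_t\bigl(\sqrt\lambda(x-\gamma(t))\bigr),\qquad|t|\le T,
\end{equation}
where $B_t$ is bounded in $\Sch$ uniformly in $t$, $z$ and $\lambda\ge1$. Moreover $B_t(X)\to-ie^{-|\xi||X|^2/2}$ in $\Sch$ as $t\to0$ and $\lambda\to\infty$, uniformly in $z$. Nothing chosen so far depends on $q$.

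Now let $q\ge2N_*+2$ and $[h]_q=1$. Define
\[
J(t)=\lambda^{d/2-q-2}\int h(x)\,u_t(x,t)\,u_t(x,-t)\,dx .
\]
Lemma~\ref{lem:time} and $d\le3$ give
\begin{equation}\label{eq:datapart}
\Bigl|\sqrt\lambda\int_{-T}^TJ(t)\,dt\Bigr|\le CE(h).
\end{equation}
In the next two steps $C_0$ denotes constants independent of $q$. The terms $o(1)$ refer to $\lambda\to\infty$ at fixed $q$, and are uniform in $h$ and $z$.

\medskip\noindent\textbf{(iii) The repeated meetings.}
Put $X=\sqrt\lambda(x-\gamma(t))$. By \eqref{eq:beam}, $\lambda^{-2}u_t(x,t)u_t(x,-t)$ equals
\[
e^{i\lambda\zeta(t)\cdot x}B_t(X)B_{-t}\bigl(X+\sqrt\lambda\,w(t)\bigr)
\]
up to a unimodular factor independent of $x$. The product of the two profiles remains bounded in $\Sch$ after multiplication by any fixed power of $1+\lambda|w(t)|^2$. Where $|w(t)|>\kappa$, \eqref{eq:embed} therefore gives $J(t)=O(\lambda^{-\infty})$. Where $|w(t)|\le\kappa$, Lemma~\ref{lem:packet} applies by \eqref{eq:geometry} and gives
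\begin{equation}\label{eq:Jbound}
|J(t)|\le\frac{C_0|\zeta(t)|_{\gamma(t)}^q+o(1)}{1+\lambda|w(t)|^2}.
\end{equation}
Using \eqref{eq:geometry} and \eqref{eq:transversal}, we obtain
\begin{equation}\label{eq:artifact}
\sqrt\lambda\int_{\tau\le|t|\le T}|J(t)|\,dt\le C_0(2\vartheta)^q+o(1).
\end{equation}

\medskip\noindent\textbf{(iv) The backscattered echo.}
For $|t|\le\tau$, put $t=s/\sqrt\lambda$ and now $X=\sqrt\lambda(x-y)$. By evenness in $t$,
\[
\zeta(t)=2\xi+O(t^2),\qquad\xi(t)\cdot(y-\gamma(t))+\xi(-t)\cdot(y-\gamma(-t))=\beta t^2+O(t^4),
\]
where $\beta=\beta(z)$ is real and bounded. Hence, in $\Sch$ as a function of $X$ and uniformly for bounded $s$,
\[
\lambda^{-2}e^{-2i\lambda\xi\cdot(x-y)}u_t(x,t)u_t(x,-t)\longrightarrow-e^{-|\xi||X|^2}e^{(i\beta-|\xi||\dot\gamma(0)|^2)s^2}.
\]
The integral of the last factor over $s\in\R$ has modulus bounded below uniformly in $z$. The window defining $\T h(y,2\lambda\xi)$, divided by $\lambda^{d/2}$, converges in $\Sch$ to $(|\xi|/\pi)^{d/2}e^{-|\xi||X|^2}$.

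By Lemma~\ref{lem:packet}, replacing these profiles by their limits costs $o(1)$. By \eqref{eq:Jbound} and the first line of \eqref{eq:geometry}, the range $|s|>S$ contributes at most $C_q/S+o(1)$. Letting $\lambda\to\infty$ and then $S\to\infty$, we find
\[
\lambda^{-q}|\T h(y,2\lambda\xi)|\le C_0\Bigl|\sqrt\lambda\int_{-\tau}^{\tau}J(t)\,dt\Bigr|+o(1).
\]
Let $\eta=2\lambda\xi$, so that $|\eta|_y=2\lambda$. Together with \eqref{eq:datapart} and \eqref{eq:artifact}, this gives
\begin{equation}\label{eq:triangular}
\frac{|\T h(y,\eta)|}{(1+|\eta|_y)^q}\le C_0\vartheta^q+o(1)+CE(h).
\end{equation}

\medskip\noindent\textbf{(v) Absorption.}
Since $h$ is real, $|\T h|$ is even in $\eta$. Finitely many sets $V$ and their reflections cover the unit covectors over a neighbourhood of $K$. Thus \eqref{eq:triangular} holds for all $y$ in that neighbourhood, with common $C_0$ and $\vartheta<1$. For the remaining $y$, its left side is $o(1)$ by \eqref{eq:embed} and the decay of the Gaussian.

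Fix $q\geq 2N_*+2$ with $C_0\vartheta^q\le1/4$. Then fix $R$ such that the $o(1)$ terms are at most $1/4$ for $|\eta|\ge R$. For $|\eta|\le R$ we have $|\T h|\le C\|h\|_{-q-d-1}$. Taking the supremum and using homogeneity,
\[
[h]_q\le\tfrac12[h]_q+CE(h)+C\|h\|_{-q-d-1}.
\]
With $p=q+d$, \eqref{eq:embed} gives $\|h\|_{-p}\le CE(h)+C\|h\|_{-p-1}$.

If the theorem failed for this $p$, there would be $h_j$ with $\|h_j\|_{-p}=1$ and $E(h_j)\to0$. A subsequence would converge in $H^{-p-1}$, and the last inequality shows that its limit would be nonzero. This contradicts Lemma~\ref{lem:closed}.
\end{proof}

\subsection{Sharp interfaces}

For a two-phase truth, no regularity is required of the competing medium. It is replaced by the fact that $\mu-\mut$ has one sign in $D$ and the opposite sign outside.

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{ass:sharp}, there are $C$ and $\theta\in(1/2,1)$ such that every $e=\mu-\mut$ with $\mu\in\M_0$ satisfies
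\[
\|e\|_{L^1}\le CE(e)^{1/2},\qquad\|e\|_{-1}\le CE(e)^\theta .
\]
\end{theorem}

\begin{proof}
\noindent\textbf{(i) Single layers.}
Let $p=2N_*+1$. We first prove that
\begin{equation}\label{eq:layer}
\|g\|_{H^{-p}(\Gamma)}\le CE(g\delta_\Gamma)\qquad\text{for real }g\in L^\infty(\Gamma).
\end{equation}
Fix $x_0\in\Gamma$ and a segment as in Assumption~\ref{ass:sharp}. Move its starting point slightly within $\Sigma$, so that the incidence at $x_0$ is neither normal nor critical. Let $\xi$ be the direction of the segment, scaled so that $|\xi|^2=\mo$. Launch along it a geometric-optics pulse with phase $\xi\cdot x-t$ and small support, timed to reach $x_0$ at $t=0$. A cut-off in time produces it from a source in $\Sigma$ with $\partial_t^jf=O(\lambda^{j+1})$, as before.

We use the standard reflection and transmission construction; see \cite[Section 4]{su11}. The reflected and transmitted phases agree with the incident phase on $\Gamma$. The normal wavenumbers are $\nu_{\mathrm{out}}=(\mo-\xi_{\tan}^2)^{1/2}>0$ and $\nu_{\mathrm{in}}=(\mi-\xi_{\tan}^2)^{1/2}\ne0$. Beyond the critical angle, $\nu_{\mathrm{in}}$ is positive imaginary, and the evanescent wave is constructed to infinite order at $\Gamma$. Continuity of $u$ and of its normal derivative determines the amplitudes order by order. The leading trace is $2\nu_{\mathrm{out}}/(\nu_{\mathrm{out}}+\nu_{\mathrm{in}})\ne0$ times the incident amplitude.

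Energy estimates for time derivatives, together with elliptic transmission regularity, then give a small $\tau>0$ such that
\[
u=e^{i\lambda(\xi\cdot x-t)}A(x,t;\lambda)+O(\lambda^{-\infty})\quad\text{in }C^\infty(\Gamma\times[-T,\tau]).
\]
Here $A\sim\sum\lambda^{-j}A_j$ is supported near $x_0$ and in $|t|<\tau$. The same estimates bound each derivative of $u$ on $\Gamma\times[-T,T]$ by a power of $\lambda$. By transversality we may prescribe $A_0$, and we take $A_0\ge0$ with $A_0(x_0,0)>0$.

For $|t|>\tau$, one of the two factors in the integrand of $I(g\delta_\Gamma)$ is $O(\lambda^{-\infty})$. Since the incidence is not normal, $s=2\xi\cdot x$ is a coordinate on $\Gamma$ near $x_0$. Absorbing the Jacobian into the amplitudes, we obtain, for $\lambda\ge1$,
\[
\lambda^{-2}I(g\delta_\Gamma)=\sum_{j=0}^p\lambda^{-j}\int e^{i\lambda s}B_j(s)g(s)\,ds+O\bigl(\|g\|_{H^{-p-1}(\Gamma)}\bigr).
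\]
The $B_j$ are smooth and compactly supported, and $B_0$ is real and nonzero at $x_0$. By Lemma~\ref{lem:time}, the left side is $O(\lambda^{2N_*}E(g\delta_\Gamma))$. Solve for the term $j=0$, square, and integrate against $\lambda^{-2p}d\lambda$. Negative frequencies follow by conjugation, and frequencies in $[-1,1]$ are controlled by $\|g\|_{H^{-p-1}(\Gamma)}$. Thus
\[
\|B_0g\|_{H^{-p}(\Gamma)}\le CE(g\delta_\Gamma)+C\|g\|_{H^{-p-1}(\Gamma)} .
\]
A finite covering of $\Gamma$ removes the factor $B_0$. Compactness and Lemma~\ref{lem:closed} remove the last term, as at the end of the proof of Theorem~\ref{thm:smooth}. This proves \eqref{eq:layer}.

\medskip\noindent\textbf{(ii) The mass away from the interface.}
Put $Q=\int|e|\operatorname{dist}(x,\Gamma)\,dx$. Fix a tubular neighbourhood $\mathcal U\subset K$ of $\Gamma$. Let $g\delta_\Gamma$ be the push-forward of $e\mathbf 1_{\mathcal U}\,dx$ under the nearest-point projection. Then
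\begin{equation}\label{eq:project}
|\langle e-g\delta_\Gamma,\psi\rangle|\le CQ\|\psi\|_{C^1(K)} .
\end{equation}
By \eqref{eq:E} and \eqref{eq:layer},
\begin{equation}\label{eq:g}
\|g\|_{H^{-p}(\Gamma)}\le C\bigl(E(e)+Q\bigr).
\end{equation}
Since $\mut$ takes only the extreme admissible values, there is a smooth defining function $\rho$ of $\Gamma$, independent of $\mu$, with $\langle e,\rho\rangle\ge Q$.

By Lemma~\ref{lem:low}(ii) and the Hahn--Banach theorem, $\rho$ is a limit in $C^p(K)$ of finite sums of products $vv'$. In such a sum, replace each $vv'$ by the average of $v_\omega v'_\omega$ over $\omega\in[\omega_0,2\omega_0]$, with $\omega_0$ small. By Lemma~\ref{lem:low}(i), \eqref{eq:smoothlimit} and \eqref{eq:pair}, this gives for each $\varepsilon>0$ a function $\Psi$, independent of $\mu$, with
\[
\|\Psi-\rho\|_{C^1(K)}+\|\Psi\|_{H^p(\Gamma)}\le\varepsilon,\qquad|\langle e,\Psi\rangle|\le C_\varepsilon E(e).
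\]
Since $\rho$ vanishes on $\Gamma$,
\[
Q\le\bigl|\langle e,\Psi\rangle+\langle e-g\delta_\Gamma,\rho-\Psi\rangle-\langle g\delta_\Gamma,\Psi\rangle\bigr|\le C_\varepsilon E(e)+C\varepsilon\bigl(E(e)+Q\bigr).
\]
Choosing $\varepsilon$ small gives $Q\le CE(e)$. Then \eqref{eq:project} and \eqref{eq:g} give $\|e\|_{-p-2}\le CE(e)$.

\medskip\noindent\textbf{(iii) Interpolation.}
Let $r$ be the normal coordinate in $\mathcal U$. As $e$ is bounded, $(\int|e|\,dr)^2\le C\int|r||e|\,dr$ on each normal segment. The one-dimensional Sobolev embedding gives $\|\sup_r|\psi|\|_{L^2(\Gamma)}\le C\|\psi\|_{3/4}$. Outside $\mathcal U$ we have $\int|e|^2\le CQ$. By Cauchy--Schwarz,
\[
\int|e||\psi|\,dx\le CQ^{1/2}\|\psi\|_{3/4}.
\]
Hence $\|e\|_{L^1}+\|e\|_{-3/4}\le CE(e)^{1/2}$. Interpolating between $H^{-3/4}$ and $H^{-p-2}$ proves the second assertion, with $\theta=\frac12+\frac1{8p+10}$.
\end{proof}

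\section{Global convergence of frequency continuation}\label{sec:algorithm}

\subsection{The algorithm}

Let $\M\subset\M_0$ be a convex set of admissible models, closed in $L^2(K)$ and containing $\mut$. The data $Y$ satisfy
\begin{equation}\label{eq:noise}
\|Y-\G(\mut)\|_{[k_{\max}]}\le\delta,\qquad k_{\max}=\delta^{-1/(a+2)} .
\end{equation}

\begin{algo}[Single-branch frequency continuation]\label{alg}
\ \par\noindent\textbf{Input:} data $Y$, noise level $\delta$, first cut-off $k_0$, and a starting model $\mu_0\in\M$.

\noindent\textbf{Iteration:} for $n=0,1,\dots$, while $k_n=2^nk_0\le k_{\max}$, put $\alpha_n=k_n^3e^{-k_n}$ and
\[
\mu_{n+1}=\operatorname*{arg\,min}_{\mu\in\M}\ \|\G(\mu_n)+\G'(\mu_n)(\mu-\mu_n)-Y\|_{[k_n]}^2+\alpha_n^2\|\mu-\mu_n\|_0^2 .
\]
\textbf{Output:} the last iterate $\hat\mu$. For a two-phase medium, also return
\[
\hat D=\{x:|\hat\mu(x)-\mi|<|\hat\mu(x)-\mo|\}.
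\]
\end{algo}

Each step minimizes a strictly convex, coercive quadratic over a closed convex set, so it has a unique solution.

\subsection{The convergence theorem}

\begin{theorem}\label{thm:main}
Suppose that one of the following holds.
\begin{itemize}
\item[\textup{(a)}] Assumption~\ref{ass:smooth} holds, and $\sup_{\mu\in\M}\|\mu-\mu_b\|_m<\infty$ for some $m>(a+1)p$, with $p$ as in Theorem~\ref{thm:smooth}.
\item[\textup{(b)}] Assumption~\ref{ass:sharp} holds, $N\ge16$ and $\M=\M_0$.
\end{itemize}
Then there are $k_\flat\in(0,1)$ and $C$, depending on $\mut$, $\M$, $N$ and the objects in Assumption~\ref{ass:basic}, with the following property. Let $0<k_0\le k_\flat$ and $0<\delta\le k_0^4$, and let \eqref{eq:noise} hold. For every $\mu_0\in\M$, Algorithm~\ref{alg} stops after at most $1+\log_2(1/\delta)$ steps, and
\[
\|\hat\mu-\mut\|_{L^2}\le C\delta^{m/(m+p)}\quad\text{in case \textup{(a)}},\qquad
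\|\hat\mu-\mut\|_{L^1}+|\hat D\triangle D|\le C\delta^{1/2}\quad\text{in case \textup{(b)}}.
\]
\end{theorem}

The first cut-off may be kept fixed as $\delta\to0$. Alternatively one may take $k_0=\delta^{1/4}$, which requires no knowledge of $k_\flat$.

\begin{proof}
The bound on the number of steps follows from $k_{\max}/k_0\le\delta^{-3/4}$. Both cases share two properties. First,
\begin{equation}\label{eq:holder}
\|\mu-\mut\|_{-1}\le CE(\mu-\mut)^\theta\quad\text{for }\mu\in\M,\qquad\text{where }\ \frac{a+1}{a+2}<\theta<1 .
\end{equation}
In case (a), Theorem~\ref{thm:smooth} and interpolation give this, even for the $L^2$ norm, with $\theta=m/(m+p)$. In case (b) we have $a=0$, and it is Theorem~\ref{thm:sharp}.

Second, a sequence in $\M$ that converges weakly to $\mut$ in $L^2(K)$ converges strongly. In case (a) this follows from Rellich's theorem. In case (b), $\|\mu-\mut\|_{L^1}$ is the integral of $\mu-\mut$ against a fixed sign function, and the sequence is uniformly bounded.

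Write $e_n=\mu_n-\mut$ and $E_n=E(e_n)$. By Theorems~\ref{thm:smooth} and~\ref{thm:sharp}, it suffices to prove $E(\hat\mu-\mut)\le C\delta$. The bound for $\hat D$ then follows because $|\hat\mu-\mut|\ge|\mi-\mo|/2$ on $\hat D\triangle D$.

\medskip\noindent\textbf{(i) One step.}
Put $r_n=Y-\G(\mu_n)+\G'(\mu_n)e_n$. The linearized residual at $\mu_{n+1}$ is $\G'(\mu_n)e_{n+1}-r_n$. Testing the optimality condition with $\mut\in\M$ gives
\[
\operatorname{Re}\bigl(\G'(\mu_n)e_{n+1}-r_n,\ \G'(\mu_n)e_{n+1}\bigr)_{[k_n]}+\alpha_n^2\langle e_{n+1}-e_n,e_{n+1}\rangle\le0 .
\]
By Cauchy--Schwarz and \eqref{eq:remainder},
\begin{equation}\label{eq:step}
\|\G'(\mu_n)e_{n+1}\|_{[k_n]}^2+\alpha_n^2\|e_{n+1}\|_0^2\le\bigl(\delta+C\varkappa(k_n)\|e_n\|_{-1}^2\bigr)^2+\alpha_n^2\|e_n\|_0^2 .
\end{equation}
Note that $\|e_n\|_0\le C$ for every $n$, since $\mu_n\in\M_0$.

\medskip\noindent\textbf{(ii) High frequencies.}
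Set
\[
b=\frac1{1-\theta}>a+2,\qquad\nu=(a+2)(2\theta-1)-a>0,\qquad\varepsilon_n=k_n^{-b}+\delta .
\]
For $1\le k_n\le k_{\max}$ we have $\varepsilon_n\le2k_n^{-(a+2)}$, and
\begin{equation}\label{eq:exponents}
k_n^a\varepsilon_n^{2\theta-1}\le2k_n^{-\nu},\qquad k_n^{-1}\le\varepsilon_n^{1-\theta},\qquad\alpha_n\le C\varepsilon_n .
\end{equation}
Combining \eqref{eq:E}, \eqref{eq:lip}, \eqref{eq:step} and \eqref{eq:holder} gives
\[
E_{n+1}\le C\bigl(\varepsilon_n+k_n^aE_n^{2\theta}+k_n^aE_n^\theta E_{n+1}^\theta+k_n^{-1}E_{n+1}^\theta\bigr).
\]
Suppose that $E_n\le L\varepsilon_n$ for some $L\ge1$ with $L^2k_n^{-\nu}\le1$. By \eqref{eq:exponents}, $X=E_{n+1}/\varepsilon_n$ satisfies $X\le C(1+X^\theta)$, with $C$ independent of $L$. Since $\theta<1$, we get $X\le C_1$ for a constant $C_1\ge1$ independent of $L$.

Now fix $L=2^bC_1$ and $k_*=L^{2/\nu}$. Since $\varepsilon_n\le2^b\varepsilon_{n+1}$, we have shown that
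\begin{equation}\label{eq:induction}
k_*\le k_n\le k_{\max}\ \text{ and }\ E_n\le L\varepsilon_n\quad\Longrightarrow\quad E_{n+1}\le L\varepsilon_{n+1}.
\end{equation}
Let $n_*$ be the first index with $k_{n_*}\ge k_*$. Then $k_{n_*}<2k_*\le k_{\max}$ if $k_\flat$ is small. It remains to start the induction at $n_*$.

\medskip\noindent\textbf{(iii) The first step.}
We claim that for each $\eta>0$ there is $k_\eta>0$ such that, for $k\le k_\eta$, $\mu\in\M$ and $\mu',\mu''\in\M_0$,
\begin{equation}\label{eq:entry}
\|\A_{\mu',\mu''}(\mu-\mut)\|_{[k]}\le k^{11/4}\quad\Longrightarrow\quad\|\mu-\mut\|_0\le\eta .
\end{equation}
Consider a sequence satisfying the hypothesis with $k\to0$, and fix $v,v'\in\mathcal H$. By \eqref{eq:pair} and Lemma~\ref{lem:low}(i),
\[
\int_0^k\omega^4\,|\langle\mu-\mut,vv'\rangle+o(1)|^2\,d\omega\le Ck^{11/2},
\]
where $o(1)$ is uniform in $\omega\le k$. Thus $\langle\mu-\mut,vv'\rangle\to0$. By Lemma~\ref{lem:low}(ii), every weak limit point of $\mu-\mut$ is zero. The sequence therefore converges weakly, and hence strongly. This proves \eqref{eq:entry}.

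By \eqref{eq:step} and $\delta\le k_0^4$, we have $\|\G'(\mu_0)e_1\|_{[k_0]}\le Ck_0^3$. So \eqref{eq:entry} shows that $\|e_1\|_0\to0$ as $k_0\to0$, uniformly in $\mu_0$, $\delta$ and $Y$.

\medskip\noindent\textbf{(iv) Intermediate frequencies.}
For $k_n\le k_*$ we have $\varkappa(k_n)/\alpha_n\le Ck_n$ and $1/\alpha_n\le Ck_n^{-3}$, where $C$ depends on $k_*$. Dividing \eqref{eq:step} by $\alpha_n^2$ gives
\[
\|e_{n+1}\|_0^2\le(1+Ck_n^2)\|e_n\|_0^2+C\delta^2k_n^{-6}.
\]
The sum of $k_n^2$ over these indices is at most $2k_*^2$, however small $k_0$ is. Hence
\[
\|e_{n_*}\|_0^2\le C\bigl(\|e_1\|_0^2+\delta^2k_0^{-6}\bigr)\le C\bigl(\|e_1\|_0^2+k_0^2\bigr).
\]
By (iii) and \eqref{eq:E}, we can choose $k_\flat$ so small that $E_{n_*}\le(2k_*)^{-b}\le L\varepsilon_{n_*}$.

Now \eqref{eq:induction} applies up to the last iterate. Its index $n$ satisfies $k_n>k_{\max}$, so $\varepsilon_n\le2\delta$ and $E(\hat\mu-\mut)\le2L\delta$.
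\end{proof}

\subsection{Stationary points of the full misfit}

The same estimates limit the multimodality of the full-band misfit. We call $\mu\in\M$ \emph{stationary} if
\[
\operatorname{Re}\bigl(\G(\mu)-Y,\ \G'(\mu)(\tilde\mu-\mu)\bigr)_{[\infty]}\ge0\qquad\text{for all }\tilde\mu\in\M.
\]

\begin{corollary}\label{cor}
Assume \textup{(a)} or \textup{(b)} of Theorem~\ref{thm:main}, with $N\ge16$. Then
\[
E(\mu-\mut)\le C\|\G(\mu)-\G(\mut)\|_{[\infty]}\qquad\text{for all }\mu\in\M .
\]
Moreover, there is $\varepsilon_0>0$ with the following property. If $\|Y-\G(\mut)\|_{[\infty]}\le\delta\le\varepsilon_0$, then every stationary $\mu$ with $\|\G(\mu)-Y\|_{[\infty]}\le\varepsilon_0$ satisfies the error bounds of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Write $E=E(\mu-\mut)$ and $F=\|\G(\mu)-\G(\mut)\|_{[\infty]}$. Since $a=0$, \eqref{eq:remainder} and \eqref{eq:holder} give $E\le F+CE^{2\theta}$. If $F$ is small, then $E$ is small by \eqref{eq:identity}, \eqref{eq:entry} and \eqref{eq:E}. The last term can then be absorbed, because $2\theta>1$. If $F$ is not small, the first assertion holds because $E$ is bounded on $\M$.

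For stationary $\mu$, expanding the square shows that
\[
\|\G(\mu)-Y\|_{[\infty]}\le\|\G(\mu)+\G'(\mu)(\mut-\mu)-Y\|_{[\infty]}\le\delta+CE^{2\theta}.
\]
The first assertion now gives both $E\le C\varepsilon_0$ and $E\le C(\delta+E^{2\theta})$. For small $\varepsilon_0$ it follows that $E\le C\delta$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For visible smooth media and visible planar interfaces, one branch of frequency continuation over a convex admissible set reaches the true medium from any starting model, provided it begins at a low enough frequency with accurate enough data. The first step enters a neighbourhood of the truth, the proximal term keeps the iterates there through the intermediate band, and backscattered waves then reduce the error faster than the nonlinearity grows.

The thresholds come from compactness arguments and may be very restrictive, because the first step solves a severely ill-posed linear problem. We have not made them explicit. Nor have we treated finitely many sources, undamped waves, or descent in the nonconvex level-set coordinates of \cite{yan}. In those settings, or at a moderate noise level, several branches may still be needed.

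\end{document}
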